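# Large-scale stochastic system optimization under pathwise coupling constraints using dual decomposition, approximate dynamic programming and price clearing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $I$ agents with linear stochastic dynamics that share $q$ resources over $N$ stages. The budgets are strictly feasible and must hold on every sample path. The costs are smooth and strongly convex, and the disturbances are independent and bounded. Rokhforoz, Kebriaei and Nili Ahmadabadi proposed alternating a price update with one step of approximate dynamic programming (ADP). We show that deterministic prices do not in general reach the optimum, and we give a two-phase algorithm that does. The first phase is a corrected price and ADP loop. The second uses its output as a control variate in sampled clearing rounds, each of which yields a pathwise feasible policy. Single-agent expectations and static projections are taken to be exact.

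For contractive dynamics and disturbances that are Lipschitz images of Gaussian vectors, we prove that the duality gap is $O(qN)$ for every $I$, without a nondegeneracy assumption. In this case, once the first phase has accuracy $O(1/I)$ per agent, $R$ rounds with $S$ samples leave an error of $O(qN(\theta^R+1/S))$ in the *total* cost. Neither $\theta<1$, nor the constant, nor the number of joint scenarios depends on $I$. We also bound the duality gap by $O(qN^2)$ for nonlinear, nonconvex agents that can stay idle and whose costs depend smoothly on Gaussian noise.

**Keywords:** Multi-agent system; Approximate dynamic programming; Duality gap; Pathwise coupling constraint

## 1. Introduction

Resource allocation in power networks, robot teams and service systems involves many dynamic agents that draw on a common budget. The budget is often a physical limit, so it must be respected whatever disturbances occur. Centralized dynamic programming then works on the joint state, whose dimension grows with the number $I$ of agents.

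Dual decomposition replaces the budget by a price and leaves one small control problem to each agent. Rokhforoz, Kebriaei and Nili Ahmadabadi [1] combine it with ADP, so that an agent performs one Bellman update per price update. Their main theorem states, without a rate, that the averaged inputs converge to the global optimum for linear dynamics and strongly convex costs. They leave the duality gap under nonlinear dynamics as an open question. However, a deterministic multiplier prices only the *expected* consumption. For pathwise budgets, the strong duality used in [1] fails (Example 1), and the value update also needs a correction (Remark 2).

The loss caused by deterministic prices has been studied for weakly coupled dynamic programs [2]. For finite-state models, the total loss is $O(\sqrt I)$ in general and $O(1)$ under nondegeneracy conditions [3,4]. The authors of [5] obtain a polylogarithmic loss for identical restless bandits whose relaxation has a unique solution. They also show that the relaxation can be loose by order $\sqrt I$. Average-reward models are treated in [6].

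For continuous convex models, the closest work is that of Séguret et al. [7], where the agents interact through a cost on their aggregate input. In our scaling, their loss is $O(\sqrt I)$ for a Lipschitz coupling cost and $O(1)$ for a coupling cost with Lipschitz gradient. Jackson and Lacker [8] give sharp bounds for smooth interactions in continuous time. These estimates do not cover hard budgets, and they do not remove the remaining loss.

Nested stochastic approximation [9,10] is an alternative that approaches the exact optimum. Its sample sizes grow with the second moment of the gradient noise, which here is in general of order $I$. Nesting then compounds this dependence.

In this paper we obtain convergence to the exact optimum with a nested simulation whose size does not depend on $I$. We know of no earlier result of this kind for hard budgets. The contributions are the following.

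- For linear agents with smooth strongly convex costs, a corrected one-step ADP loop solves the problem with budgets in expectation at rate $O(1/K)$, up to the approximation error (Theorem 1).
- If the dynamics are contractive and the disturbances are Lipschitz images of Gaussians, the duality gap is $O(qN)$ for every $I$ (Theorem 2). This order is attained. Without smoothness, or without the noise condition, the gap can grow like $\sqrt I$.
- Our main result is that clearing rounds started from the ADP solution are pathwise feasible and converge to the global optimum. Under the conditions of Theorem 2, and after a sufficiently accurate first phase, their total error and scenario count are bounded independently of $I$ (Theorems 3 and 4).
- For nonlinear, nonconvex agents with an idle action and smooth dependence on Gaussian noise, the duality gap is $O(qN^2)$ (Theorem 5).

Several tools are borrowed. Evaluating policy-space gradient steps recursively along the realized path is due to Zhang and Jaillet [10]. The control variate and its variance bound follow variance-reduced gradient methods [11]. We treat stale prices as in asynchronous optimization [12], and we use exponential weights as in turnpike analysis [13]. The stagewise comparison of relaxations follows the analysis of re-solving policies [4]. Gaussian interpolation [14] and the Shapley–Folkman argument [15] are classical. The key new step is the combination of Lemmas 2 and 3, which bounds the cost of demand fluctuations without a lower bound on price elasticity.

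Section 2 states the problem and Section 3 its dual. Section 4 describes the algorithm, Section 5 proves convergence, and Section 6 counts scenarios. Section 7 treats nonlinear agents, Section 8 gives examples, and Section 9 concludes.

**Notations:** Agent indices are superscripts, and omitting the index means stacking over the agents. We write $|\cdot|$ for the Euclidean norm and its operator norm, $\Pi$ for Euclidean projection, and $[\cdot]^+$ for the positive part. For input processes, $\langle u,v\rangle=\sum_n\mathbf E\,u(n)^\top v(n)$ and $\|u\|^2=\langle u,u\rangle$. Costs and norms are never divided by $I$.

## 2. System model and problem statement

Agent $i\in\{1,\dots,I\}$ starts from a given state in $\mathbb R^p$ and evolves by

$$x^i(n+1)=A^i_nx^i(n)+B^i_nu^i(n)+w^i(n),\qquad n=0,\dots,N-1. \tag{1}$$

For input and disturbance sequences $u$ and $w$, the total cost is

$$C(u,w)=\sum_{i=1}^I C^i(u^i,w^i),\qquad C^i=\sum_{n=0}^{N-1}U^i_n(x^i(n),u^i(n))+U^i_N(x^i(N)).$$

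A *policy* chooses each $u^i(n)\in\mathcal U^i\subset\mathbb R^q$ as a Borel function of $w(0),\dots,w(n-1)$. Let

$$\mathcal A_n=\Big\{v\in\prod_i\mathcal U^i:\ \sum_iv^i\le b(n)\Big\}.$$

A policy is *feasible* if $u(n)\in\mathcal A_n$ on every path and at every stage. The problem is

$$J^*=\min_{u\text{ feasible}}J(u),\qquad J(u)=\mathbf E\,C(u(w),w). \tag{2}$$

**Assumption 1.** The vectors $w^i(n)$ are independent over $i$ and $n$ and have compact supports.

**Assumption 2.** The sets $\mathcal U^i$ are compact and convex. There are $u^{\circ i}(n)\in\mathcal U^i$ with $\sum_iu^{\circ i}(n)<b(n)$ componentwise.

**Assumption 3.** Each $U^i_n$, $0\le n\le N$, is $\mu$-strongly convex and has an $M$-Lipschitz gradient on the whole space. Moreover, $|A^i_n|\le\rho<1$ and $|B^i_n|\le\beta$.

The last assumption is used only to make the bounds independent of $I$.

**Assumption 4.** Each $w^i(n)$ has the law of $T^i_n(\xi)$, where $\xi$ is a standard Gaussian vector and $T^i_n$ is $\sigma$-Lipschitz, with $\sigma>0$.

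**Remark 1.** Assumption 4 covers uniform laws on boxes, clipped Gaussians and constants. It also covers every compactly supported log-concave law [16]. The condition $\rho<1$ serves only to make the constants independent of $N$. For general matrices, take $a\ge\max\{1,2\max_{i,n}|A^i_n|\}$ and use the state $a^{-n}x^i(n)$. Assumption 3 then holds with $\rho=1/2$ and with $a^{2N}M$ in place of $M$.

The linear map from inputs to states has norm at most $\beta/(1-\rho)$. Hence $C(\cdot,w)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where we set

$$L=M\Big(1+\frac{\beta^2}{(1-\rho)^2}\Big),\quad \kappa=\frac L\mu,\quad \theta=1-\frac1{2\kappa},\quad \gamma=\frac{3q\sigma^2M\sqrt{M/\mu}}{(1-\rho)^2}. \tag{3}$$

The functional $J$ has the same two properties on the Hilbert space of square-integrable causal processes. Its gradient is

$$\nabla J(u)(n)=\mathbf E\big[\nabla_nC(u(w),w)\mid w(0),\dots,w(n-1)\big],$$

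where $\nabla_n$ differentiates with respect to the input at stage $n$. In particular, (2) has a solution $u^*$, unique up to null sets.

## 3. Dual decomposition with deterministic prices

For a deterministic price sequence $\lambda$, define

$$\mathcal L(u,\lambda)=J(u)+\sum_n\lambda(n)^\top\Big(\sum_i\mathbf Eu^i(n)-b(n)\Big).$$

By independence, minimization over policies separates into the Bellman equations

$$\begin{aligned}
Q^i_n(x,v;\lambda)&=U^i_n(x,v)+\lambda(n)^\top v+\mathbf E\,V^i_{n+1}(A^i_nx+B^i_nv+w^i(n);\lambda),\\
V^i_n(x;\lambda)&=\min_{v\in\mathcal U^i}Q^i_n(x,v;\lambda),\qquad V^i_N=U^i_N .
\end{aligned}\tag{4}$$

These functions are defined for prices of either sign, and at stage $n$ they depend only on $\lambda(n),\dots,\lambda(N-1)$. For a joint state $x$, let

$$D_n(x;\lambda)=\sum_iV^i_n(x^i;\lambda)-\sum_{t\ge n}\lambda(t)^\top b(t),\qquad W_n(x)=\sup_{\lambda\ge0}D_n(x;\lambda). \tag{5}$$

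We use the Lagrange duality theorem [17, Section 8.6]. A convex program with a finite value and finitely many strictly feasible convex inequality constraints has no duality gap, and its dual optimum is attained.

Thus $W_n(x)$ is the value of the *relaxed problem* started from $x$ at stage $n$, in which the budgets hold only in expectation. At the initial state, denote its value by $D^*$, its solution by $\bar u$, and an optimal price by $\lambda^*$. The duality gap of (2) is

$$\Delta=J^*-D^*\ge0.$$

## 4. Combination of ADP, dual decomposition and price clearing

The first phase approximates $\bar u$. At iteration $k$, agent $i$ holds bounded Borel estimates $\hat V^i_{k,n}$ on its reachable sets, with $\hat V^i_{k,N}=U^i_N$. It forms

$$\hat Q^i_{k,n}(x,v)=U^i_n(x,v)+\lambda_k(n)^\top v+\mathbf E\,\hat V^i_{k,n+1}(A^i_nx+B^i_nv+w^i(n)).$$

For all stages in parallel, it computes a Borel feedback $\pi^i_{k,n}$ with values in $\mathcal U^i$ and a new estimate. At every reachable state these satisfy

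$$\hat Q^i_{k,n}(x,\pi^i_{k,n}(x))\le\min_v\hat Q^i_{k,n}(x,v)+\epsilon_0,\qquad
\big|\hat V^i_{k+1,n}(x)-\min_v\hat Q^i_{k,n}(x,v)\big|\le\epsilon_0 . \tag{6}$$

The tolerance $\epsilon_0\ge0$ allows for function approximation.

Let $v^i_k$ be the input process generated by $\pi^i_k$, regarded as a function of $w^i$. The agent reports its mean, and the coordinator sets

$$\lambda_{k+1}=[\lambda_k+c\,h_k]^+,\qquad h_k=\frac1I\Big(\sum_i\mathbf Ev^i_k-b\Big),\qquad c=\frac{\mu}{2N^3}. \tag{7}$$

The output of this phase is $\tilde u=K^{-1}\sum_{k=0}^{K-1}v_k$.

**Remark 2.** At the terminal stage, update (9) of [1] reads $V_{k+1}=(1-c_k)V_k+c_k^2U_N$, with $c_k\to0$ and $\sum_kc_k=\infty$. It averages the vanishing sequence $c_kU_N$, so $V_k\to0$ rather than $U_N$. This is why (6) gives the backup full weight.

The second phase starts from $u_0=\tilde u$. For round $j$, draw $S_j$ independent copies $w_{j,s}$ of the entire disturbance path. They are independent of $w$ and of the other rounds. Write $w\oplus_nw'$ for the path that follows $w$ before stage $n$ and $w'$ from stage $n$ on. Define

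$$\begin{aligned}
d_j(n;w)&=\nabla_nC(u_j(w),w)-\nabla_nC(\tilde u(w),w),\\
g_j(n;w)&=\nabla J(\tilde u)(n;w)+\frac1{S_j}\sum_{s=1}^{S_j}d_j(n;w\oplus_nw_{j,s}),
\end{aligned}\tag{8}$$

and

$$u_{j+1}(n;w)=\Pi_{\mathcal A_n}\Big(u_j(n;w)-\frac{g_j(n;w)}{2L}\Big). \tag{9}$$

The right side of (9) depends only on disturbances before stage $n$. Thus $u_{j+1}$ is a policy for every outcome of the samples.

The $i$th block of $\nabla J(\tilde u)$ is a single-agent expectation, because $\tilde u^i$ depends only on $w^i$. The projection also decomposes. By its optimality conditions,

$$u^i_{j+1}(n)=\Pi_{\mathcal U^i}\Big(u^i_j(n)-\frac{g^i_j(n)+\nu}{2L}\Big). \tag{10}$$

Here the *clearing price* $\nu\in\mathbb R^q_+$ is chosen so that the budget holds and $\nu^\top(b(n)-\sum_iu^i_{j+1}(n))=0$. In both phases, only prices and demands are exchanged.

**Algorithm 1. ADP and dual decomposition with price clearing**

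1. Set $\lambda_k=0$ for $k\le0$ and $\hat V^i_{-N,n}=0$ for $n<N$. Perform (6) for $k=-N,\dots,-1$.
2. For $k=0,\dots,K-1$, perform (6) and (7).
3. Set $u_0=\tilde u$ and draw the paths $w_{j,s}$.
4. Define $u_1,\dots,u_R$ by (8) and (9).
5. At stage $n$, recover the past disturbances from (1), evaluate $u_R(n;w)$, and apply it.

We take single-agent expectations and the static projections (9) to be exact. Every expectation involving several agents is sampled.

## 5. Convergence and global optimality

We analyze the first phase, then bound the duality gap, and finally prove the main theorem. The lemmas are proved in the Appendix. Assumptions 1–3 are in force throughout this section and the next.

**Lemma 1.** *The function $V^i_n(x;\cdot)$ is concave and differentiable, and its gradient is the mean of the optimal input process. If $v\in\mathcal U^i$ and $Q^i_n(x,v;\lambda')\le V^i_n(x;\lambda')+e$, then*

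$$Q^i_n(x,v;\lambda)\le V^i_n(x;\lambda)+2e+\frac1\mu\sum_{t\ge n}|\lambda(t)-\lambda'(t)|^2 .$$

**Theorem 1.** *The output of the first phase satisfies*

$$\frac\mu2\|\tilde u-\bar u\|^2\le\mathcal L(\tilde u,\lambda^*)-D^*\le\eta,\qquad
\eta:=I\Big(\frac{N^3|\lambda^*|^2}{\mu K}+2N^2\epsilon_0\Big). \tag{11}$$

**Proof.** Define the delayed prices $\lambda^{k,n}(t)=\lambda_{k-(t-n)}(t)$ for $t\ge n$. They satisfy $\lambda^{k,n}=(\lambda_k(n),\lambda^{k-1,n+1})$. Bellman operators are nonexpansive in the supremum norm, so backward induction on $n$ gives

$$|\hat V^i_{k+1,n}(x)-V^i_n(x;\lambda^{k,n})|\le(N-n)\epsilon_0\qquad\text{for }k\ge-n-1 .$$

For $k\ge0$, the action $\pi^i_{k,n}(x)$ therefore minimizes $Q^i_n(x,\cdot\,;\lambda^{k,n})$ to within $(2(N-n)-1)\epsilon_0$. These errors sum over $n$ to $N^2\epsilon_0$.

At any fixed price, the excess cost of a feedback policy is the expected sum of $Q^i_n-V^i_n$ along its trajectory. Apply Lemma 1 with $\lambda'=\lambda^{k,n}$ and $\lambda=\lambda_{k+1}$, and use $D_0(x(0);\lambda_{k+1})\le D^*$. This gives

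$$\mathcal L(v_k,\lambda_{k+1})\le D^*+2IN^2\epsilon_0+\frac I\mu\sum_{l=0}^{N-1}|\lambda_{k+1}-\lambda_{k-l}|^2. \tag{12}$$

The projection inequality for (7) gives

$$\mathcal L(v_k,\lambda^*)-\mathcal L(v_k,\lambda_{k+1})\le\frac I{2c}\big(|\lambda^*-\lambda_k|^2-|\lambda^*-\lambda_{k+1}|^2-|\lambda_{k+1}-\lambda_k|^2\big). \tag{13}$$

Since the prices are constant for $k\le0$, the Cauchy–Schwarz inequality yields

$$\sum_{k=0}^{K-1}\sum_{l=0}^{N-1}|\lambda_{k+1}-\lambda_{k-l}|^2\le N^3\sum_{k=0}^{K-1}|\lambda_{k+1}-\lambda_k|^2 .$$

Add (12) and (13) and sum over $k$. The price increments cancel because $1/(2c)=N^3/\mu$. Convexity of $\mathcal L(\cdot,\lambda^*)$ gives the second inequality in (11). The first holds because $\bar u$ minimizes this $\mu$-strongly convex functional over all policies. □

The next lemma shows that a price change can alter an agent's marginal value of the state only if it also alters the agent's expected demand.

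**Lemma 2.** *Let $\omega=1-(1-\rho)/(3\sqrt{M/\mu})$. The function $V=V^i_n$ is differentiable in $x$, and for all $x,\lambda,\lambda'$,*

$$|\nabla_xV(x;\lambda)-\nabla_xV(x;\lambda')|^2\le\frac{2M}{1-\rho}\sum_{t=n}^{N-1}\omega^{t-n}(\lambda(t)-\lambda'(t))^\top\big(\nabla_{\lambda(t)}V(x;\lambda')-\nabla_{\lambda(t)}V(x;\lambda)\big).$$

An inequality of this type limits the gain from choosing the price after the noise is observed.

**Lemma 3.** *Let $F(\lambda,z)$ be jointly Lipschitz and concave in $\lambda\in\mathbb R^m$, and let $\xi$ be a standard Gaussian vector. Then*

$$\mathbf E\sup_{\lambda\ge0}F(\lambda,\xi)\le\sup_{\lambda\ge0}\mathbf EF(\lambda,\xi)+\chi \tag{14}$$

*in each of the following cases.*

*(a) $F$ is differentiable in $\lambda$, and there is a nonnegative diagonal matrix $\Omega$ such that, for all $\lambda,\lambda'$ and almost every $z$,*

$$|\nabla_zF(\lambda,z)-\nabla_zF(\lambda',z)|^2\le(\lambda-\lambda')^\top\Omega\big(\nabla_\lambda F(\lambda',z)-\nabla_\lambda F(\lambda,z)\big). \tag{15}$$

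*Here $\chi=\frac12\operatorname{tr}\Omega$.*

*(b) For some $\Lambda\ge0$, the function $F-\frac\Lambda2|z|^2$ is jointly concave. Moreover, $F=\sum_iF^i(\lambda,z^i)$ for disjoint blocks $z^i$, with each $F^i$ being $\ell$-Lipschitz in $z^i$. Here $\chi=m(\Lambda/2+\ell)$.*

**Theorem 2.** *If Assumption 4 also holds, then $\Delta\le(N-1)\gamma$.*

**Proof.** Fix $n\le N-2$ and a joint state $x$. Let $v$ be the first input of the relaxed solution started there. It is deterministic, so $v\in\mathcal A_n$. The later inputs satisfy the budgets in expectation, so adding their Lagrangian terms with any $\lambda\ge0$ does not increase the cost. Conditioning on $w(n)$ gives

$$\sum_iU^i_n(x^i,v^i)+\sup_{\lambda\ge0}\mathbf E\,D_{n+1}(A_nx+B_nv+w(n);\lambda)\le W_n(x). \tag{16}$$

Set $F(\lambda,z)=D_{n+1}(A_nx+B_nv+T_n(z);\lambda)$, where $T_n(z)=(T^i_n(z^i))_i$. This function is Lipschitz, because the inputs and disturbances are bounded. The map $T_n$ is differentiable almost everywhere, with derivative of norm at most $\sigma$. Summing Lemma 2 over the agents therefore proves (15) with

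$$\Omega=\frac{2M\sigma^2}{1-\rho}\operatorname{diag}(\mathrm{Id}_q,\omega\,\mathrm{Id}_q,\omega^2\,\mathrm{Id}_q,\dots).$$

No factor $I$ appears, since both sides of (15) are sums over the agents. By (3), $\frac12\operatorname{tr}\Omega\le\gamma$. Lemma 3(a) and (16) now imply

$$\sum_iU^i_n(x^i,v^i)+\mathbf E\,W_{n+1}(A_nx+B_nv+w(n))\le W_n(x)+\gamma . \tag{17}$$

Let $J_n$ be the centralized cost-to-go of (2). We have $J_{N-1}=W_{N-1}$. Using $v$ in the centralized Bellman equation, (17) and backward induction give $J_n\le W_n+(N-1-n)\gamma$. Take $n=0$. □

We can now state the main result. Its outer expectations are over the samples drawn by the algorithm.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $S_j\ge4$ for all $j$. For every $R\ge1$ and every outcome of the samples, $u_R$ is feasible for (2). Moreover,*

$$\mathbf E\big[J(u_R)-J^*+L\|u_R-u^*\|^2\big]\le(\Delta+\eta)\Big(4\kappa\theta^R+2\sum_{j=1}^{R-1}\frac{\theta^{R-1-j}}{S_j}\Big). \tag{18}$$

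*In particular, if $S_j\to\infty$, then $u_R$ converges to the global optimum in mean square and in expected cost. If Assumption 4 holds and $S_j=S$, then*

$$\mathbf E\big[J(u_R)-J^*+L\|u_R-u^*\|^2\big]\le4\kappa\big((N-1)\gamma+\eta\big)\Big(\theta^R+\frac1S\Big). \tag{19}$$

*The constants $\kappa,\theta,\gamma$ do not depend on $I$, $N$, $p$, the budgets or the sets $\mathcal U^i$.*

**Proof.** Feasibility follows from (9). For a policy $u$, let

$$\mathcal B(u)=J(u)-J(\bar u)-\langle\nabla J(\bar u),u-\bar u\rangle .$$

Strong convexity and smoothness of $C$, applied on each path, give

$$\frac\mu2\|u-\bar u\|^2\le\mathcal B(u),\qquad \mathbf E|\nabla C(u,w)-\nabla C(\bar u,w)|^2\le2L\,\mathcal B(u). \tag{20}$$

The policy $\bar u$ minimizes $\mathcal L(\cdot,\lambda^*)$, which differs from $J$ by an affine functional. Hence $\mathcal B(u)\le\mathcal L(u,\lambda^*)-D^*$, and so

$$\mathcal B(\tilde u)\le\eta,\qquad \mathcal B(u)\le J(u)-J^*+\Delta\quad\text{for feasible }u. \tag{21}$$

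Write $r_j=\|u_j-u^*\|$ and $\delta_j=J(u_j)-J^*$. Applying (20) and (21) to $\tilde u$ and $u^*$ gives

$$Lr_0^2\le4\kappa(\Delta+\eta). \tag{22}$$

Next let $e_j=g_j-\nabla J(u_j)$. Denote by $\mathbf E_j$ the expectation over the samples of round $j$, with earlier samples fixed. Given the first $n$ entries of $w$, the paths $w\oplus_nw_{j,s}$ are independent and have the conditional law of $w$. Thus $\mathbf E_je_j=0$. Bound each conditional variance by the second moment and sum over $n$. For $j\ge1$, (20) and (21) give

$$\mathbf E_j\|e_j\|^2\le\frac1{S_j}\mathbf E_w|\nabla C(u_j,w)-\nabla C(\tilde u,w)|^2\le\frac{4L}{S_j}(\delta_j+\Delta+\eta). \tag{23}$$

Also $e_0=0$, because $d_0=0$.

Smoothness and strong convexity of $J$ imply

$$\delta_{j+1}\le\langle\nabla J(u_j),u_{j+1}-u^*\rangle+\frac L2\|u_{j+1}-u_j\|^2-\frac\mu2r_j^2 .$$

The projection inequality for (9), integrated over $w$, is

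$$\langle g_j,u_{j+1}-u^*\rangle\le L\big(r_j^2-r_{j+1}^2-\|u_{j+1}-u_j\|^2\big).$$

Combine these two inequalities with $-\langle e_j,u_{j+1}-u_j\rangle\le\|e_j\|^2/(2L)+\frac L2\|u_{j+1}-u_j\|^2$. We obtain

$$\delta_{j+1}+Lr_{j+1}^2\le\theta Lr_j^2+\frac{\|e_j\|^2}{2L}-\langle e_j,u_j-u^*\rangle . \tag{24}$$

The last term has mean zero.

Put $\Phi_j=\mathbf E[\delta_j+Lr_j^2]$. By (22) and (24), $\Phi_1\le4\kappa\theta(\Delta+\eta)$. For $j\ge1$ we have $\delta_j\ge0$ and $2/S_j\le1/2\le\theta$. Hence (23) and (24) give

$$\Phi_{j+1}\le\theta\Phi_j+\frac2{S_j}(\Delta+\eta).$$

Iteration proves (18). Inequality (19) follows from Theorem 2 and $\sum_{l\ge0}\theta^l=2\kappa$. □

## 6. Implementation of the algorithm using sampled scenarios

The policies $u_j$ need not be stored as functions. They are evaluated recursively, only on the paths requested by (8). We call each such path a *joint scenario*.

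**Theorem 4.** *Let Assumptions 1–4 hold, let $\eta\le\gamma$, and let $0<\varepsilon\le\gamma$. Choose*

$$S_j=S=\lceil8\kappa\gamma/\varepsilon\rceil,\qquad R=\lceil2\kappa\ln S\rceil .$$

*Then $u_R$ is feasible and $\mathbf EJ(u_R)\le J^*+\varepsilon N$. Each decision uses at most*

$$P=\min\{(1+NS)^R,(1+RS)^N\}$$

*joint scenarios and at most $RNP$ projections (9). These numbers do not depend on $I$ or $p$.*

**Proof.** We have $\theta^R\le1/S$, so the right side of (19) is at most $8\kappa\gamma N/S\le\varepsilon N$.

To compute a decision, complete the observed history arbitrarily. By causality, the completion does not affect the result. Every requested path arises from this one by splices taken from strictly decreasing rounds. A new splice at stage $n$ erases all previous splices at stages $n$ or later.

A requested path is therefore determined by $l$ increasing stages, $l$ decreasing rounds and $l$ sample indices, for some $l\ge0$. The number of paths is at most

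$$\sum_l\binom Nl\binom RlS^l\le P.$$

If computed values are reused, each path needs at most one projection per stage and round. □

**Remark 3.** The effort in the first phase does depend on $I$. If the slack in Assumption 2 is at least $sI$ in each component, then $D^*\le\mathcal L(u^\circ,\lambda^*)$ gives $|\lambda^*|\le(J(u^\circ)-D^*)/(sI)$. Suppose that $s$ and $N$ are fixed and the agents' costs are uniformly bounded on their reachable sets. Then $\eta\le\gamma$ holds with $K$ of order $I$ and $\epsilon_0$ of order $1/I$. Each scenario also requires local computations by every agent. However, $I$ enters neither the depth nor the branching of the recursion.

## 7. Duality gap for nonlinear dynamics

In this section we replace (1) and Assumptions 1–4 by the following.

**Assumption 5.** The dynamics are $x^i(n+1)=f^i_n(x^i(n),u^i(n),w^i(n))$, with independent standard Gaussian vectors $w^i(n)$. The maps $f^i_n$ are continuous and take values in compact sets, and the costs are continuous. Each $\mathcal U^i\subset\mathbb R^q_+$ is compact, possibly finite, and contains $0$. The budgets are positive. For all input and disturbance sequences:

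- setting one input to zero increases $C^i$ by at most $\Gamma$;
- as a function of any single $w^i(n)$, the cost $C^i$ is $\ell$-Lipschitz and has a $\Lambda$-Lipschitz gradient.

**Theorem 5.** *Under Assumption 5, define $D^*=W_0(x(0))$ by (4) and (5) with the dynamics $f^i_n$. Then*

$$0\le J^*-D^*\le\tfrac12\,qN(N+1)\big(\Gamma+\ell+\Lambda/2\big).$$

**Proof.** The lower bound is weak duality. Fix a joint state $x$ reachable at stage $n$, and put $m=q(N-n)$. Describe an agent's strategies as causal functions of its disturbances from stage $n$ on. The mean input of a strategy then does not depend on the starting state.

Apply Lagrange duality to the convex hulls of the agents' attainable pairs of expected cost and mean input. For any $e>0$, this gives finite mixtures of strategies with total cost at most $W_n(x)+e$ and total mean input at most $b$. Optimizing the mixture weights is a linear program with $I$ equalities and $m$ inequalities. A basic optimal solution has at most $I+m$ positive weights, so at most $m$ agents mix.

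Set the first inputs of these agents to zero. The first joint input $v$ is now deterministic and belongs to $\mathcal A_n$. The later inputs are unchanged, and the cost rises by at most $m\Gamma$. Thus (16) holds for the dynamics $f_n$, with $m\Gamma+e$ added to its right side.

Each function $V^i_{n+1}(f^i_n(x^i,v^i,z^i);\lambda)$ is an infimum of functions $\phi(z^i)+\lambda^\top a$. Here $a$ ranges over a bounded set, $\phi$ is $\ell$-Lipschitz, and $\phi-\frac\Lambda2|z^i|^2$ is concave. Infima preserve joint concavity and common Lipschitz bounds. Hence Lemma 3(b) applies to $D_{n+1}(f_n(x,v,z);\lambda)$. At $n=N-1$ no prices remain and this step is unnecessary.

We obtain (17) with $m(\Gamma+\ell+\Lambda/2)+e$ in place of $\gamma$. Backward induction from $J_N=W_N$, followed by $e\downarrow0$, proves the claim. □

## 8. Analytical examples

Take $p=q=1$, $A^i_n=B^i_n=0$, $x^i(0)=0$, $\mathcal U^i=[0,4]$ and $b(n)=2I$. Let

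$$U^i_n(x,u)=\tfrac12(u-2-x)^2+\tfrac12x^2-u,\qquad U^i_N(x)=\tfrac12x^2 .$$

At the price $\lambda\equiv1$, the optimal input is $\bar u^i=\Pi_{[0,4]}(2+x^i)$. For symmetric noise its mean is $2$, so this price is dual optimal. For a feasible policy, $J(u)-D^*$ equals $\mathcal L(u,1)-D^*$ plus the expected unused budget.

**Example 1 (the order $qN$ is attained).** Let the noise be uniform on $[-1,1]$. At a stage $1\le n\le N-1$, put $X=\sum_ix^i$ and $Y=\sum_i(u^i-\bar u^i)$. The unused budget is $|X+Y|$. Since $|X|\le I$, this stage contributes

$$\tfrac12\sum_i(u^i-\bar u^i)^2+|X+Y|\ge\frac{Y^2}{2I}+|X+Y|\ge\frac{X^2}{2I}.$$

The feasible choice $u^i=\bar u^i-X/I$ gives equality, and $\mathbf EX^2=I/3$. Taking $q$ independent coordinates, we obtain

$$\Delta=q(N-1)/6\qquad\text{for every }I.$$

Assumptions 1–4 hold with absolute constants, so Theorem 2 has the right order. The policy $\bar u$ violates each budget after the initial stage with probability $1/2$. Thus even exact deterministic prices do not solve (2).

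**Example 2 (Assumption 4 cannot be dropped from Theorem 2).** Let the noise be $\pm4$ with equal probabilities. Then $\bar u^i\in\{0,4\}$, and a deviation increases the agent's priced cost by at least $2|u^i-\bar u^i|$. Each stage $1\le n\le N-1$ contributes at least $\mathbf E|\sum_i\bar u^i-2I|$, which has order $\sqrt I$.

**Example 3 (smoothness cannot be dropped from Theorem 2).** In Example 1, add $|u-2-x|$ to the stage cost. Strong convexity, $\bar u$ and $D^*$ are unchanged. Each stage $1\le n\le N-1$ now contributes at least $\mathbf E(|Y|+|X+Y|)\ge\mathbf E|X|$, again of order $\sqrt I$.

## 9. Conclusion

For linear agents with smooth strongly convex costs, one-step ADP followed by price clearing converges to the global optimum under pathwise budgets. With contractive dynamics and disturbances that are Lipschitz images of Gaussians, the duality gap is bounded independently of the population. This gap controls both the starting error and the sampling variance of the clearing rounds. After an accurate first phase, a prescribed total error therefore needs a number of joint scenarios that does not grow with the number of agents.

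The scenario bound is polynomial in $N$ at fixed accuracy and polynomial in $1/\varepsilon$ at fixed horizon, but it is not polynomial in both together. For nonlinear agents we have bounded the duality gap only. An algorithm that closes that gap with a population-independent number of scenarios remains to be found.

## Appendix

**Proof of Lemma 1.** Fix $i,n,x$. Let $\mathcal J(u,\lambda)$ be the agent's expected priced cost from stage $n$ on, and let $V(\lambda)=\min_u\mathcal J(u,\lambda)$. As a minimum of affine functions, $V$ is concave.

Let $u'$ be optimal at $\lambda'$, and set $h=\lambda-\lambda'$, restricted to stages $t\ge n$. Strong convexity gives, for every input process $u$ of the agent,

$$\mathcal J(u,\lambda)\ge V(\lambda')+h^\top\mathbf Eu'+\frac\mu2\|u-u'\|^2-|h|\,\|u-u'\|.$$

Together with $V(\lambda)\le\mathcal J(u',\lambda)$, this shows that

$$0\le V(\lambda')+h^\top\mathbf Eu'-V(\lambda)\le\frac{|h|^2}{2\mu}. \tag{25}$$

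Hence $\nabla V(\lambda')=\mathbf Eu'$.

Now let $u''$ start with $v$ and continue optimally at $\lambda'$. Then $\mathcal J(u'',\lambda')\le V(\lambda')+e$, so $\|u''-u'\|\le\sqrt{2e/\mu}$. By (25),

$$Q^i_n(x,v;\lambda)\le\mathcal J(u'',\lambda)\le V(\lambda)+\frac{|h|^2}{2\mu}+e+|h|\sqrt{2e/\mu}\le V(\lambda)+2e+\frac{|h|^2}\mu .\qquad\square$$

**Proof of Lemma 2.** Drop the agent index and renumber the stages so that $n=0$. In this proof, $\|\cdot\|$ is the $L^2$ norm of a random vector. Along the optimal process at price $\lambda$, define the costate

$$y(N)=\nabla U_N(x(N)),\qquad y(t)=\nabla_xU_t(x(t),u(t))+A_t^\top\mathbf E[y(t+1)\mid w(0),\dots,w(t-1)].$$

Freezing the optimal input process gives a differentiable function of the initial state, with gradient $y(0)$ at $x$. This function lies above the convex function $V(\cdot\,;\lambda)$ and touches it at $x$. Hence $V$ is differentiable there and $\nabla_xV=y(0)$.

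Let $\delta$ denote the value of a quantity at $\lambda$ minus its value at $\lambda'$. The input constraints act on each stage separately. We may therefore test each solution's optimality condition at stage $t$ against the other solution. Adding the two conditions gives

$$\mathbf E\big[(\delta\nabla_uU_t+B_t^\top\delta y(t+1)+\delta\lambda(t))^\top\delta u(t)\big]\le0. \tag{26}$$

Define

$$s_t=\mathbf E[\delta y(t)^\top\delta x(t)],\qquad r_t=-\delta\lambda(t)^\top\mathbf E\,\delta u(t),$$

$$a_t=\mathbf E\big[(\delta\nabla_xU_t)^\top\delta x(t)+(\delta\nabla_uU_t)^\top\delta u(t)\big]\quad(t<N),\qquad a_N=s_N .$$

The state equation, the costate equation and (26) imply $a_t\le r_t+s_t-s_{t+1}$ for $t<N$. Since $s_0=0$, summation by parts gives

$$\Sigma:=\sum_{t=0}^N\omega^ta_t\le\sum_{t<N}\omega^tr_t+\frac{1-\omega}\omega\sum_{t=1}^N\omega^t|s_t| . \tag{27}$$

Strong convexity gives $\|\delta x(t)\|^2\le a_t/\mu$. Cocoercivity of the gradient gives $\|\delta\nabla U_t\|^2\le Ma_t$. The costate equation therefore yields

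$$\|\delta y(t)\|\le\sqrt M\sum_{l=0}^{N-t}\rho^l\sqrt{a_{t+l}} . \tag{28}$$

Put $\alpha=\rho/\sqrt\omega$. The choice of $\omega$ ensures that $\omega-\rho\ge\frac23(1-\rho)$. In particular, $\alpha^2\le\rho$. By (28) and Cauchy–Schwarz,

$$\sum_t\omega^t|s_t|\le\sqrt{M/\mu}\sum_{l\ge0}\alpha^l\sum_{t\le N-l}\sqrt{\omega^ta_t}\sqrt{\omega^{t+l}a_{t+l}}\le\frac{\sqrt{M/\mu}}{1-\alpha}\,\Sigma .$$

The last term of (27) is thus at most

$$\frac{(1-\rho)/3}{\omega-\rho\sqrt\omega}\,\Sigma\le\frac\Sigma2,$$

so $\Sigma\le2\sum_{t<N}\omega^tr_t$. Using (28) at $t=0$ and Cauchy–Schwarz once more,

$$|\delta y(0)|^2\le\frac{M\Sigma}{1-\alpha^2}\le\frac{2M}{1-\rho}\sum_{t<N}\omega^tr_t .$$

By Lemma 1, this is the asserted inequality. □

**Proof of Lemma 3.** Fix $r,\tau>0$. On the box $(0,r)^m$, use the nonnegative barrier

$$\psi(\lambda)=-\sum_{l=1}^m\ln\big(\lambda_l(r-\lambda_l)/r^2\big).$$

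Let $\zeta$ be a standard Gaussian vector independent of $\xi$. For $0\le s\le1$, define

$$F_s(\lambda,z)=\mathbf EF(\lambda+\tau\zeta,z+\sqrt s\,\xi)-\tau\psi(\lambda),\qquad\Psi(s,z)=\max_{\lambda\in(0,r)^m}F_s(\lambda,z).$$

For $s>0$, the function $F_s$ is smooth and solves the heat equation in $z$. Its Hessian in $\lambda$ is negative definite. The maximizer is unique and interior, and it is smooth in $(s,z)$ by the implicit function theorem. At the maximizer, put

$$H=-\nabla^2_{\lambda\lambda}F_s\succ0,\qquad G=\nabla^2_{\lambda z}F_s,\qquad Z=\nabla^2_{zz}F_s .$$

Differentiating the first-order condition gives

$$\partial_s\Psi=\tfrac12\operatorname{tr}Z,\qquad\nabla^2_{zz}\Psi=Z+G^\top H^{-1}G. \tag{29}$$

We now bound the trace of the positive semidefinite matrix $G^\top H^{-1}G$.

In case (a), Jensen's inequality shows that Gaussian averaging preserves (15). The barrier adds a nonnegative term to its right side, because $\psi$ is separable and convex and $\Omega$ is nonnegative and diagonal. Letting $\lambda'\to\lambda$ along a direction $v$ gives $|G^\top v|^2\le v^\top\Omega Hv$. Thus $GG^\top\preceq\frac12(\Omega H+H\Omega)$, and

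$$\operatorname{tr}(G^\top H^{-1}G)\le\tfrac12\operatorname{tr}\big(H^{-1}(\Omega H+H\Omega)\big)=\operatorname{tr}\Omega . \tag{30}$$

In case (b), $F_s-\frac\Lambda2|z|^2$ is jointly concave. Evaluating its Hessian at the vectors $(H^{-1}Gv,v)$ gives $G^\top H^{-1}G\preceq\Lambda\,\mathrm{Id}-Z$. The matrix $Z$ is block diagonal. Gaussian integration by parts bounds the norm of each block by $\ell/\sqrt s$. Since $G^\top H^{-1}G$ has rank at most $m$,

$$\operatorname{tr}(G^\top H^{-1}G)\le m\big(\Lambda+\ell/\sqrt s\big). \tag{31}$$

In both cases, let $\varphi(s)=\mathbf E\,\Psi(s,\sqrt{1-s}\,\xi)$. Since $F$ is Lipschitz, $\varphi$ is continuous on $[0,1]$, the gradient $\nabla_z\Psi$ is bounded, and $Z$ is bounded for $s$ away from zero. By (29)–(31), so are $\partial_s\Psi$ and $\nabla^2_{zz}\Psi$. We may therefore differentiate under the expectation and integrate by parts, which gives

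$$\varphi'(s)=-\tfrac12\mathbf E\operatorname{tr}(G^\top H^{-1}G),\qquad0<s<1 .$$

Integrating (30) or (31) yields $\varphi(0)\le\varphi(1)+\chi$.

Smoothing in $\lambda$ changes $F$ uniformly by at most $c_F\tau$, for a constant $c_F$ independent of $r$ and $\tau$. Since $\psi\ge0$,

$$\mathbf E\sup_{\lambda\in(0,r)^m}\big(F(\lambda,\xi)-\tau\psi(\lambda)\big)\le\sup_{\lambda\ge0}\mathbf EF(\lambda,\xi)+\chi+2c_F\tau .$$

Let $\tau\downarrow0$ and then $r\uparrow\infty$. Monotone convergence and continuity of $F$ give (14). □

## References

[1] P. Rokhforoz, H. Kebriaei, M. Nili Ahmadabadi, Large-scale dynamic system optimization using dual decomposition method with approximate dynamic programming, Systems Control Lett. (2021) 104894.

[2] D. Adelman, A.J. Mersereau, Relaxations of weakly coupled stochastic dynamic programs, Oper. Res. 56 (2008) 712–727.

[3] D.B. Brown, J.E. Smith, Index policies and performance bounds for dynamic selection problems, Manage. Sci. 66 (2020) 3029–3050.

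[4] N. Gast, B. Gaujal, C. Yan, Reoptimization nearly solves weakly coupled Markov decision processes, arXiv:2211.01961.

[5] C. Yan, W. Wang, L. Ying, Achieving Õ(1/N) optimality gap in restless bandits through Gaussian approximation, arXiv:2410.15003.

[6] Y. Hong, X. Zhang, Q. Xie, Y. Chen, W. Wang, Achieving an O(1/N) optimality gap in average-reward weakly-coupled MDPs, arXiv:2609.38132.

[7] A. Séguret, C. Alasseur, J.F. Bonnans, A. De Paola, N. Oudjane, V. Trovato, Decomposition of convex high dimensional aggregative stochastic control problems, arXiv:2008.09827.

[8] J. Jackson, D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, arXiv:2301.02901.

[9] G. Lan, Z. Zhou, Dynamic stochastic approximation for multi-stage stochastic optimization, arXiv:1707.03324.

[10] J. Zhang, P. Jaillet, Efficient online mirror descent stochastic approximation for multi-stage stochastic programming, arXiv:2506.15392.

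[11] L. Xiao, T. Zhang, A proximal stochastic gradient method with progressive variance reduction, SIAM J. Optim. 24 (2014) 2057–2075.

[12] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice Hall, 1989.

[13] L. Grüne, M. Schaller, A. Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, J. Differential Equations 268 (2020) 7311–7341.

[14] M. Talagrand, Mean Field Models for Spin Glasses, Vol. I, Springer, 2011.

[15] J.-P. Aubin, I. Ekeland, Estimates of the duality gap in nonconvex optimization, Math. Oper. Res. 1 (1976) 225–245.

[16] D. Mikulincer, Y. Shenfeld, On the Lipschitz properties of transportation along heat flows, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2327, Springer, 2023.

[17] D.G. Luenberger, Optimization by Vector Space Methods, Wiley, 1969.
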